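# Existence of optimal controls for linear forward-backward stochastic Volterra integral equations with closed control regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal control of linear forward-backward stochastic Volterra integral equations (FBSVIEs) with smooth deterministic coefficients, control in the forward drift, and additive noise with kernel $(t-s)^{H-1/2}\sigma(t,s)$. The state cost is convex, uniformly so in the forward variable, and has bounded continuous second derivatives. The control region is any nonempty closed set, and the control cost is any lower semicontinuous, quadratically coercive function. Under a rank condition linking the noise to the control, we prove that if $0<H\le1$ and $H\ne1/2$, an optimal control exists in the given Brownian filtration. It is unique, and all minimizing sequences converge to it strongly. This range is exact: for $H=1/2$ and for each $H>1$, some scalar problem in the same class has no optimal control.

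## 1. Introduction

Fix $T>0$. Let $W$ be a $d$-dimensional Brownian motion on a complete probability space $(\Omega,\mathcal F,\mathbb P)$, with augmented natural filtration $\mathbb F$. For $d=1$, consider first the problem
$$
dX=u\,dt+\sigma\,dW,\qquad X(0)=0,\qquad u(t)\in\{-1,1\},\qquad \mathbb E\int_0^T X(t)^2dt\to\min .
$$
If $\sigma=0$, minimizing sequences oscillate and there is no optimal control. If $\sigma\neq0$, an optimal control exists. More generally, nondegenerate Brownian noise gives existence for drift control of stochastic differential equations without convexity in the control, through parabolic equations or a change of measure [4, 6]. For degenerate diffusions, the standard existence theorem assumes Filippov's convexity condition [5].

Wang and Zhang [16] derived necessary optimality conditions for FBSVIEs with closed, nonconvex control regions, following the convex theory of [12, 17]. Global maximum principles for forward Volterra equations are proved in [8, 15]. These conditions presuppose an optimal control. The closest existence theorem we know is that of Cárdenas, Pulido and Serrano [2]. For nonlinear forward equations in weak formulation, they obtain optimal relaxed controls, and ordinary ones under Filippov's condition. See also [1] for an approach through Markovian lifts and [18] for the weak formulation.

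This leads to the following question about the problem of [16]. *In a system with memory, which noises guarantee an optimal control for every closed control region?* We answer it for the family
$$
\left\{\begin{aligned}
X(t)&=\varphi(t)+\int_0^t\big[A(t,s)X(s)+B(t,s)u(s)\big]ds+\int_0^t(t-s)^{H-\frac12}\sigma(t,s)\,dW(s),\\
Y(t)&=\psi(t)\Pi X(T)+\int_t^T\big[A_1(t,s)X(s)+A_2(t,s)Y(s)\big]ds-\int_t^TZ(t,s)\,dW(s),
\end{aligned}\right.\tag{1.1}
$$
where $H>0$, with cost
$$
J(u)=\mathbb E\int_0^T\big[f(s,X(s),Y(s))+\ell(u(s))\big]ds+\mathbb E\,h(\Pi X(T),Y(0)).\tag{1.2}
$$
The hypotheses (H1)–(H3) of Section 3 require smooth deterministic coefficients, convexity in the state, coercivity in the control, and a rank condition. They require no convexity in the control. We prove:

> Every problem satisfying (H1)–(H3) has an optimal control if and only if $H\in(0,\frac12)\cup(\frac12,1]$.

Thus, in the presence of memory, nondegenerate Brownian noise may fail to give existence, while both rougher and somewhat smoother noises succeed. This is a regularization by noise for optimization problems; compare [3] for differential equations.

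The classical arguments do not apply directly. The state is not Markov, and for $H>1/2$ a general control does not shift the noise in a Cameron–Martin direction. Instead, we solve the convexified problem and show that its solution takes extreme values. We change the noise just before a time $s$ and compare the two optimal continuations. For $H\ne1/2$, infinitely many independent such changes leave a trace after $s$ at the natural scale of the noise. If the optimal control could move along a flat direction of the convexified cost, it could exploit that trace.

Two difficulties arise. First, the control reacts while the noise is being changed. We remove this effect by an entropy argument, which produces two different pasts with almost equal control integrals. Second, for a general closed region the flat directions are only measurable in time. Lemma 4.1 shows that a small displacement along any bounded adapted direction field can, on average, be cancelled cheaply along the same field.

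Section 2 collects preliminary facts. Section 3 states the results, and Section 4 proves them.

## 2. Some preliminaries

We write $L^2_{\mathbb F}=L^2_{\mathbb F}(0,T;\mathbb R^l)$ for the square integrable progressive processes, and $\mathbb E_t$ for conditional expectation at time $t$. Adapted processes are represented by nonanticipative Borel functionals of $W$, so they can be evaluated on any other Brownian motion. The constant $C$ may change between occurrences.

Let $U\subset\mathbb R^l$ be nonempty and closed. Let $\ell:U\to\mathbb R$ be lower semicontinuous, with
$$
\ell(v)\ge c_0|v|^2-C\qquad\text{for some }c_0>0.\tag{2.1}
$$
This bound is automatic if $U$ is compact. Extend $\ell$ by $+\infty$ and let $\bar\ell$ be its convex envelope. By [11, Corollary 3.47], $\bar\ell$ is lower semicontinuous, and each point $(v,\bar\ell(v))$ with $\bar\ell(v)<\infty$ is a finite convex combination of points $(v_i,\ell(v_i))$, $v_i\in U$. For such $v$, define the set of flat directions
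$$
\mathcal E(v)=\{e\in\mathbb R^l:\ |e|\le1,\ \bar\ell(v+e)+\bar\ell(v-e)\le2\bar\ell(v)\}.
$$

**Lemma 2.1.** *If $\mathcal E(v)=\{0\}$, then $(v,\bar\ell(v))$ is an extreme point of $\operatorname{epi}\bar\ell$, $v\in U$, and $\ell(v)=\bar\ell(v)$. Moreover, there is a Borel selection $\mathbf e(v)\in\mathcal E(v)$ that vanishes only when $\mathcal E(v)=\{0\}$.*

*Proof.* Suppose $(v,\bar\ell(v))\pm(e,a)\in\operatorname{epi}\bar\ell$. After scaling, $|e|\le1$, so $e\in\mathcal E(v)$. Hence $e=0$, and then $a=0$. Being extreme, the point equals one of the $(v_i,\ell(v_i))$.

The set $\{(v,e):0\ne e\in\mathcal E(v)\}$ is Borel with $\sigma$-compact sections. Such a set has a Borel projection and a Borel uniformization [9, Theorem 18.18]. ∎

**Proposition 2.2** (Visintin [14]). *On a finite measure space, let $v_k\to v$ weakly in $L^1$, where all $v_k$ take values in one closed convex subset of a Euclidean space. If $v$ is almost everywhere an extreme point of that set, then $v_k\to v$ strongly in $L^1$.*

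We write $\operatorname{Ent}$ for Shannon entropy and $\mathsf I$ for mutual information. We use the chain rule, the data processing inequality, and the bounds
$$
\mathsf I(\xi;Q\mid\eta)\le\operatorname{Ent}(Q)\le-\mathbb E\log r(Q),
$$
valid for discrete $Q$ and any probability mass function $r$; see [7]. If a Borel set $E$ has probability at most $\pi<1$ under the product of the laws of $\xi$ and $\xi'$, data processing gives
$$
\mathbb P\big((\xi,\xi')\in E\big)\log(1/\pi)\le \mathsf I(\xi;\xi')+\log2.\tag{2.2}
$$

## 3. Optimal control problems and existence theorems

In (1.1), $X$ is $\mathbb R^n$-valued and $Y$ is $\mathbb R^m$-valued. All data are deterministic.

**(H1)** The function $\varphi$ is continuous. The matrix functions $A,B,\sigma,A_1,A_2$ are $C^\infty$ on $[0,T]^2$, $\psi$ is $C^\infty$ on $[0,T]$, and $\Pi$ is a constant $n\times n$ matrix, possibly zero.

**(H2)** The pair $(U,\ell)$ is as in Section 2. The functions $f(s,x,y)$ and $h(x,y)$ are continuous together with their first and second derivatives in $(x,y)$, and the second derivatives are bounded. Both $f(s,x,y)-c_0|x|^2$ and $h(x,y)-c_0|x|^2$ are convex in $(x,y)$.

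**(H3)** For almost every $s$ and all $(x,y)$, the $d\times l$ matrix $\sigma(s,s)^\top f_{xx}(s,x,y)B(s,s)$ is injective.

Given (H2), condition (H3) holds if, for almost every $s$, $B(s,s)$ is injective and its range lies in that of $\sigma(s,s)$.

Let $\mathcal U_{ad}$ be the set of $U$-valued elements of $L^2_{\mathbb F}$.

**Problem (C).** Minimize $J$ over $\mathcal U_{ad}$.

**Problem (R).** Minimize $\bar J$ over $L^2_{\mathbb F}$, where $\bar J$ is (1.2) with $\bar\ell$ in place of $\ell$.

Put $\alpha=H-\frac12$. Applying the resolvent kernels of $A$ and $A_2$, we can write the unique adapted solution of (1.1) as
$$
\begin{aligned}
X(t)&=\varphi_0(t)+\int_0^tK(t,r)u(r)\,dr+\int_0^t(t-r)^\alpha L(t,r)\,dW(r),\\
Y(t)&=(\mathcal RX)(t):=\mathbb E_t\Big[\Psi(t)\Pi X(T)+\int_t^TR(t,r)X(r)\,dr\Big].
\end{aligned}\tag{3.1}
$$
The process $Z$ comes from martingale representation. The functions $K,L,R,\Psi$ are deterministic and smooth on their closed domains, with $K(s,s)=B(s,s)$ and $L(s,s)=\sigma(s,s)$. For $L$, this follows from the formula
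$$
L(t,r)=\sigma(t,r)+(t-r)\int_0^1R_A\big(t,r+a(t-r)\big)\,\sigma\big(r+a(t-r),r\big)\,a^\alpha\,da,
$$
where $R_A$ is the resolvent of $A$.

For a control $u$, evaluate the derivatives of $f$ and $h$ along its state, and set
$$
\begin{aligned}
g(t)&=f_x(t)+R(0,t)^\top\mathbb Eh_y+\int_0^tR(r,t)^\top f_y(r)\,dr,\\
g_T&=h_x+\Psi(0)^\top\mathbb Eh_y+\int_0^T\Psi(r)^\top f_y(r)\,dr,\\
p^u(t)&=\mathbb E_t\Big[\int_t^TK(r,t)^\top g(r)\,dr+K(T,t)^\top\Pi^\top g_T\Big].
\end{aligned}\tag{3.2}
$$
This is the first order adjoint system of [16], solved for the present linear equation.

**Lemma 3.1.** *Under (H1)–(H2), Problem (R) has a solution. A process $u\in L^2_{\mathbb F}$ is a solution if and only if, almost everywhere,*
$$
u(t)\ \text{ minimizes }\ v\mapsto\bar\ell(v)+p^u(t)\cdot v.\tag{3.3}
$$

*Proof.* By (3.1) and Fubini's theorem, the state part of the cost is convex and differentiable on $L^2_{\mathbb F}$, with gradient $p^u$. Hence $\bar J$ is proper, convex and lower semicontinuous. It is coercive by (2.1), so a minimizer exists.

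By convexity, $u$ is a minimizer exactly when it minimizes $\mathbb E\int_0^T[\bar\ell(v)+p^u\cdot v]\,dt$ over $v\in L^2_{\mathbb F}$. Condition (3.3) implies this. For the converse, replace $u$ on arbitrary progressive sets by constants $v_j$, where the points $(v_j,\bar\ell(v_j))$ are dense in the graph of $\bar\ell$. ∎

**Theorem 3.2.** *Let (H1)–(H3) hold, and let $0<H\le1$, $H\ne\frac12$.*

1. *Problem (R) has a unique solution $\bar u$, and $\mathcal E(\bar u(t))=\{0\}$ almost everywhere.*
2. *The process $\bar u$ is the unique optimal control of Problem (C). It is the only $u\in\mathcal U_{ad}$ such that $u(t)$ minimizes $\ell(v)+p^u(t)\cdot v$ over $v\in U$ almost everywhere.*
3. *Every minimizing sequence of Problem (C) converges to $\bar u$ in $L^2_{\mathbb F}$.*

**Theorem 3.3.** *Let $n=m=l=d=1$, $U=\{-1,1\}$, $\ell=0$ and $\psi=A_1=A_2=0$. The following problems satisfy (H1)–(H3) and have no optimal control.*

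1. *$H=\frac12$, $T=1$, and*
$$
X(t)=\int_0^t\big[(1-s)(3-s)-2(2-s)(t-s)\big]u(s)\,ds+W(t),\qquad J(u)=\mathbb E\Big[\int_0^1X^2dt+X(1)^2\Big].
$$
2. *$H>1$, $T\le T_H$ for a suitable $T_H>0$, and*
$$
X(t)=\int_0^tu(s)\,ds+\int_0^t(t-s)^{H-\frac12}dW(s),\qquad J(u)=\mathbb E\int_0^TX^2dt .
$$

By Theorem 3.2, both problems become solvable when their noise is replaced by $\int_0^t(t-s)^{H-1/2}dW(s)$ with $H\in(0,1]\setminus\{\frac12\}$.

**Example 3.1.** Assume the hypotheses of Theorem 3.2, with $U$ compact and $\ell=0$. Then the optimal control takes values in the extreme points of the convex hull of $U$, so there are no singular arcs. For a planar annulus, as considered in [16], it stays on the outer circle. Finite regions, on which the adjacent cone condition of [16] is vacuous, are also covered.

## 4. Proofs of the main results

The first two subsections prepare the proof of Theorem 3.2.

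### 4.1. A cancellation lemma

Let $e$ be an $\mathbb R^l$-valued progressive process with $|e|\le1$. For $\kappa>0$, define
$$
\mu_\kappa(t)^2=\inf_\lambda\mathbb E\Big[\int_t^T|v(r)|^2dr+|v(T)|^2\Big],\qquad v(r)=\kappa e(t)+\int_t^r\lambda(a)e(a)\,da,\tag{4.1}
$$
where $\lambda$ ranges over the progressive processes with values in $[-1,1]$.

**Lemma 4.1.** *We have $\int_0^T\mu_\kappa(t)^2dt\le C\kappa^3$, where $C$ depends only on $l$ and $T$.*

*Proof.* For fixed $\kappa$, the map $e\mapsto\mu_\kappa$ is Lipschitz from $L^2_{\mathbb F}$ to $L^2(0,T)$. We may therefore assume that $e=e_i$ on $[t_i,t_{i+1})$, where $t_i=i\Delta$, $\Delta=T/N$, and $e_i$ is $\mathcal F_{t_i}$-measurable with finitely many values. The grid may be refined at will.

Set $V_N(y)=|y|^2$, and recursively
$$
\widetilde V_i(y)=\Delta|y|^2+\mathbb E[V_{i+1}(y)\mid e_0,\dots,e_i],\qquad V_i(y)=\min_{|\lambda|\le1}\widetilde V_i(y+\Delta\lambda e_i).
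$$
For $t\in[t_i,t_{i+1})$, use $\lambda=0$ until $t_{i+1}$ and the minimizing feedback afterwards. Comparing the integral in (4.1) with its Riemann sum gives
$$
\mu_\kappa(t)^2\le\mathbb E\widetilde V_i(\kappa e_i)+C_\kappa\Delta.\tag{4.2}
$$

By backward induction, both $V=V_i$ and $V=\widetilde V_i$ have the following properties: $V\ge0$, $V(0)=0$, the function $V(y)-(1+T-t_i)|y|^2$ is concave, and
$$
V(y+b)+V(y-b)\ge2V(y)+2V(b).\tag{4.3}
$$
Inequality (4.3) survives the minimization because the half-sum and half-difference of two points of $[-1,1]$ lie in $[-1,1]$. These functions are thus convex and semiconcave, hence $C^1$. Semiconcavity gives
$$
V_i(y)\le\widetilde V_i(y)-\Delta|e_i\cdot\nabla\widetilde V_i(y)|+(1+T)\Delta^2 .
$$
Integrate against the probability density $\rho(y)$ proportional to $\exp(-|y|/\kappa)$, take expectations, and sum over $i$. The sum telescopes, so
$$
\Delta\sum_i\mathbb E\int|e_i\cdot\nabla\widetilde V_i|\,\rho\,dy\le C(\kappa^2+\Delta).\tag{4.4}
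$$

On the other hand, (4.3) shows that for every $y$,
$$
2\widetilde V_i(\kappa e_i)\le\int_{-\kappa}^{\kappa}|e_i\cdot\nabla\widetilde V_i(y+re_i)|\,dr .
$$
Since $\rho(y-re_i)\le3\rho(y)$ for $|r|\le\kappa$, it follows that
$$
\widetilde V_i(\kappa e_i)\le3\kappa\int|e_i\cdot\nabla\widetilde V_i|\,\rho\,dy.
$$
Combine this with (4.2) and (4.4), and let $\Delta\to0$. ∎

### 4.2. A coupling of two pasts

Let $\mathcal V_q\subset L^2(\frac12,1)$ be the $q$-dimensional space of polynomials of degree at most $q+2$ that are orthogonal to $1,r,r^2$. Extend its elements by zero, and write $|\gamma|$ for their $L^2$ norm. Let $L_1$ and $\sigma_1$ be the first columns of $L$ and $\sigma$.

For $\gamma\in\mathcal V_q$ and $0<\kappa\le s\le t\le T$, set
$$
\gamma^{s,\kappa}(r)=\kappa^{-1/2}\gamma\Big(\frac{s-r}\kappa\Big),\qquad w_\gamma^{s,\kappa}(t)=\int_0^s(t-r)^\alpha L_1(t,r)\gamma^{s,\kappa}(r)\,dr,
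$$
$$
\chi_\gamma(\tau)=\int_{1/2}^1(\tau+r)^\alpha\gamma(r)\,dr,\qquad\Phi_\gamma(\tau)=\int_\tau^\infty\chi_\gamma(a)\,da .
$$

**Lemma 4.2.** *Let $0<H\le1$ and $t=s+\kappa\tau$. Then, with $C$ independent of $q$,*
$$
\begin{aligned}
|\chi_\gamma(\tau)|+\kappa^{-H}|w_\gamma^{s,\kappa}(t)|&\le C|\gamma|(1+\tau)^{-5/2},\\
|\kappa^{-H}w_\gamma^{s,\kappa}(t)-\sigma_1(s,s)\chi_\gamma(\tau)|&\le C|\gamma|\,\kappa\,(1+\tau)^{-3/2}.
\end{aligned}
$$
*If $H\ne\frac12$, there is $c_q>0$ such that $\int_0^1|\Phi_\gamma|\,d\tau\ge c_q|\gamma|$ on $\mathcal V_q$.*

*Proof.* A change of variables gives
$$
\kappa^{-H}w_\gamma^{s,\kappa}(t)=\int_{1/2}^1(\tau+r)^\alpha L_1(t,s-\kappa r)\gamma(r)\,dr.
$$
By orthogonality and Taylor's formula, $|\int G\gamma|\le C|\gamma|\sup|G'''|$ for smooth $G$. Both estimates now follow from Leibniz's rule, since
$$
\alpha-3\le-\tfrac52,\qquad\kappa(1+\tau)\le T,\qquad|L_1(t,s-\kappa r)-\sigma_1(s,s)|\le C\kappa(1+\tau).
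$$

If $\Phi_\gamma=0$ on $(0,1)$, the analytic function $\chi_\gamma$ vanishes on $(0,\infty)$. For $\tau>1$,
$$
\chi_\gamma(\tau)=\sum_{j\ge0}\binom\alpha j\tau^{\alpha-j}\int_{1/2}^1r^j\gamma(r)\,dr .
$$
For $H\neq\frac12$, the number $\alpha$ is not an integer, so no binomial coefficient is zero. All moments of $\gamma$ therefore vanish, and $\gamma=0$. Equivalence of norms on $\mathcal V_q$ gives $c_q$. ∎

The next lemma selects a scale by the chain rule for information, a device familiar from entropy decrement arguments [13]. A prime means that a functional of $W$ is evaluated at $W'$.

**Lemma 4.3.** *Let $I=[s_0,s_1]\subset(0,T)$ and $0<\theta\le\frac12$. Let $S$ be a progressive $\mathbb R^{n_0}$-valued process with $\sup_s\mathbb E|S(s)|^2<\infty$. For arbitrarily small $\varepsilon>0$, an extension of the probability space carries Brownian motions $W'$, depending measurably on $s\in I$, with the following properties.*

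(a) *Only the first components of $W$ and $W'$ differ. Their difference has derivative $\sum_{i\ge0}\gamma_i^{s,\varepsilon\theta^i}$, a finite sum with random $\gamma_i\in\mathcal V_q$ satisfying $\mathbb E|\gamma_i|^2\le4q$. The pair $(W,W')|_{[0,s]}$ is independent of the common increments after $s$.*

(b) *$|S'(s)-S(s)|\le\sqrt{n_0}\,\varepsilon^2$ almost surely.*

(c) *$\int_I\mathbb P(|\gamma_0|\le\theta)\,ds\le(5n_0+1)|I|/q$.*

*Proof.* Put $\varepsilon_j=s_0\theta^j$, and define $G_j\in\mathcal V_q$ by
$$
\langle G_j,\gamma\rangle=\int\gamma^{s,\varepsilon_j}\,dW_1,\qquad\gamma\in\mathcal V_q.
$$
The supporting intervals do not overlap, so the $G_j$ are independent standard Gaussian vectors. Fix a large integer $M$. The path $W|_{[0,s]}$ decomposes into the coordinates $G_M,\dots,G_{2M-1}$ and an independent remainder $W^\circ$.

Let $Q\in\mathbb Z^{n_0}$ be the componentwise integer part of $S(s)/\varepsilon_{2M}^2$. Taking $r(z)$ proportional to $\exp(-\varepsilon_{2M}^2|z|_1)$ in the entropy bound gives, uniformly in $s$,
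$$
\operatorname{Ent}(Q)\le4n_0M\log(1/\theta)+C.
$$
With $\mathcal C_j=(W^\circ,G_M,\dots,G_{j-1})$, the chain rule gives
$$
\sum_{j=M}^{2M-1}\mathsf I(G_j;Q\mid\mathcal C_j)\le\operatorname{Ent}(Q).
$$
For large $M$ there is therefore an index $j\in[M,2M)$, independent of $s$, such that
$$
\int_I\mathsf I(G_j;Q\mid\mathcal C_j)\,ds\le5n_0|I|\log(1/\theta).\tag{4.5}
$$

Set $\varepsilon=\varepsilon_j$. Keep $\mathcal C_j$ and the increments after $s$. Repeatedly resample $(G_j,\dots,G_{2M-1})$ from an auxiliary independent Gaussian sequence, until the original value of $Q$ is reproduced. Since $Q$ is discrete, this stops almost surely, and the construction is measurable in $s$. It produces a conditionally independent copy $(G'_j,\dots,G'_{2M-1})$ given $(\mathcal C_j,Q)$. The resulting path $W'$ is a Brownian motion, and (a) and (b) hold with $\gamma_i=G'_{j+i}-G_{j+i}$.

Since $G_j$ is independent of $\mathcal C_j$, data processing gives $\mathsf I(G_j;G_j')\le\mathsf I(G_j;Q\mid\mathcal C_j)$. Two independent standard Gaussian vectors in $\mathcal V_q$ lie within distance $\theta$ with probability at most $\theta^q$. Now (2.2) and (4.5) yield (c). ∎

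### 4.3. Proof of Theorem 3.2

Let $\bar u$ be any solution of Problem (R), with state $(\bar X,\bar Y)$. Put $p=p^{\bar u}$ and $e(t)=\mathbf e(\bar u(t))$. Steps 1–4 show that $e=0$ almost everywhere. Suppose otherwise.

*Step 1: Choice of the coupling.* By (H3), after relabelling the components of $W$, the bounded process
$$
\nu(s)=e(s)^\top B(s,s)^\top f_{xx}(s,\bar X(s),\bar Y(s))\,\sigma_1(s,s)
$$
satisfies $a_0:=\int_I\mathbb E|\nu(s)|\,ds>0$ for some compact interval $I\subset(0,T)$. We abbreviate $\mathbf E[\cdot]=\int_I\mathbb E[\cdot]\,ds$.

Let $n_0=l+m$, and choose $q$ so large that $(5n_0+1)|I|\,\|\nu\|_\infty/q\le a_0/2$. Apply Lemma 4.3 to
$$
S(s)=\int_0^s(\bar u(r),f_y(r))\,dr,
$$
and define
$$
w=\sum_iw_{\gamma_i}^{s,\varepsilon\theta^i},\qquad\chi(\tau)=\sum_i\theta^{iH}\chi_{\gamma_i}(\theta^{-i}\tau),\qquad\Phi(\tau)=\int_\tau^\infty\chi,\qquad\Xi=\sum_i\theta^{iH}|\gamma_i| .
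$$
The $i$-th summand of $\Phi$ has $L^1(0,\infty)$ norm at most $C\theta^{2i}|\gamma_i|$. Lemmas 4.2 and 4.3(c) therefore give
$$
\mathbf E\Big[|\nu(s)|\int_0^1|\Phi|\,d\tau\Big]\ge\tfrac12c_qa_0\theta-C\sqrt q\,\theta^2=:a_1,\tag{4.6}
$$
with $C$ independent of $\theta$ and $\varepsilon$. Fix $\theta$ so small that $a_1>0$.

From now on, constants may depend on $q$ and $\theta$, and $\varepsilon\to0$ along the values supplied by Lemma 4.3. We have $\mathbb E\Xi^2\le C$. For $t=s+\varepsilon\tau\in[s,T]$, Lemma 4.2 gives
$$
\begin{aligned}
|\chi(\tau)|+\varepsilon^{-H}|w(t)|&\le C\Xi(1+\tau)^{-5/2},\\
|\varepsilon^{-H}w(t)-\sigma_1(s,s)\chi(\tau)|&\le C\Xi\,\varepsilon\,(1+\tau)^{-3/2}.
\end{aligned}\tag{4.7}
$$

For $t\ge s$, let $\mathbb E_t$ now denote conditioning on $(W,W')|_{[0,t]}$. By Lemma 4.3(a), this agrees with the original conditional expectation on functionals of either Brownian motion. Write $\delta\xi=\xi'-\xi$, omitting bars. Differences of adapted processes vanish on $[0,s-\varepsilon]$.

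*Step 2: An energy estimate.* This step is a monotonicity computation of the kind used in [10]. For $t\ge s$, (3.1) gives $\delta X=w+z+x$ and $\delta Y=y_0+y$, where
$$
z(t)=\int_{s-\varepsilon}^sK(t,r)\delta u(r)\,dr,\qquad x(t)=\int_s^tK(t,r)\delta u(r)\,dr,\qquad y_0=\mathcal R(w+z),\qquad y=\mathcal Rx.
$$
Also put
$$
\zeta(t)=\int_{s-\varepsilon}^sR(r,t)^\top\delta f_y(r)\,dr,\qquad\zeta_T=\int_{s-\varepsilon}^s\Psi(r)^\top\delta f_y(r)\,dr .
$$
Freeze the kernels at $r=s$ and use Lemma 4.3(b). This bounds $z,\zeta,\zeta_T$ by
$$
C\varepsilon^2+C\varepsilon\int_{s-\varepsilon}^s(|\delta u|+|\delta f_y|)\,dr,
$$
whose square has $\mathbf E$-integral $O(\varepsilon^4)$. Using also (4.7), $H\le1$ and $\max I<T$, we get
$$
\mathbf E\Big[\sup_{[s,T]}\big(|z|+|\zeta|+|y_0|\big)+|\zeta_T|+|w(T)|+\int_s^T|w|\,dt\Big]^2\le C\varepsilon^{2+2H},\tag{4.8}
$$
where the square is inside $\mathbf E$.

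Set
$$
\|x\|^2=\mathbf E\Big[\int_s^T|x|^2dt+|\Pi x(T)|^2\Big],\qquad D=\mathbf E\int_s^T|e\cdot\delta p|\,dt .
$$
We claim that
$$
\|x\|^2+D=o(\varepsilon^{2+H}).\tag{4.9}
$$

By (3.3) and the definition of $e$, both $\bar u+e$ and $\bar u-e$ minimize $\bar\ell(v)+p\cdot v$. Also, $\bar u'$ minimizes $\bar\ell(v)+p'\cdot v$. Adding the corresponding inequalities gives
$$
\delta p\cdot\delta u+|e\cdot\delta p|\le0.
$$
Hence, by (3.2) and Fubini's theorem,
$$
-D\ge\mathbf E\int_s^T\delta p\cdot\delta u\,dt=\mathbf E\Big[\int_s^T\big((\delta f_x+\zeta)\cdot x+\delta f_y\cdot y\big)dt+(\delta h_x+\zeta_T)\cdot\Pi x(T)\Big].
$$

We have $(\delta f_x,\delta f_y)=F(t)(\delta X,\delta Y)$, where $F(t)$ is the Hessian of $f$ averaged over the segment joining the two states. It is bounded, and its quadratic form at $(x,y)$ is at least $2c_0|x|^2$. Since $\bar Y(0)$ is deterministic, $\delta h_x=F_T\Pi\,\delta X(T)$ with a bounded matrix $F_T\ge2c_0\mathrm{Id}$.

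For fixed $s$, (3.1) also gives
$$
\sup_{t\ge s}\mathbb E|y(t)|^2\le C\,\mathbb E\Big[\int_s^T|x|^2dt+|\Pi x(T)|^2\Big].
$$
With (4.7), this implies $\mathbf E\int_s^T|w||y|\,dt\le C\varepsilon^{1+H}\|x\|$. Estimating the other cross terms by (4.8), we obtain
$$
2c_0\|x\|^2+D\le C\,\mathbf E\int_s^T|w||x|\,dt+C\varepsilon^{1+H}\|x\|.\tag{4.10}
$$

Extend $\bar u$ by zero, and let
$$
\varpi(a)^2=\sup_{0\le b\le a}\int_{\mathbb R}\mathbb E|\bar u(r+b)-\bar u(r)|^2dr .
$$
This function is bounded and tends to zero as $a\to0$. Since $\bar u'(s-\varepsilon)=\bar u(s-\varepsilon)$, we have $(\mathbf E|\delta u(s+a)|^2)^{1/2}\le2\varpi(a+\varepsilon)$. With $x=0$ after $T$, Minkowski's inequality yields
$$
(\mathbf E|x(s+a)|^2)^{1/2}\le Ca\,\varpi(a+\varepsilon).
$$
By (4.7) and dominated convergence,
$$
\mathbf E\int_s^T|w||x|\,dt\le C\varepsilon^{2+H}\int_0^\infty(1+\tau)^{-3/2}\varpi\big(\varepsilon(1+\tau)\big)\,d\tau=o(\varepsilon^{2+H}).
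$$
Young's inequality in (4.10) now proves (4.9).

*Step 3: Use of the cancellation lemma.* Let $F_{xx}$ be the upper left block of $F$. On $[s,T]$, split $\delta p=p_1+p_2$, where
$$
p_1(t)=\mathbb E_t\int_t^TK(r,t)^\top F_{xx}(r)w(r)\,dr,\qquad p_2(t)=\mathbb E_tP(t),
$$
$$
P(t)=\int_t^TK(r,t)^\top(\delta g-F_{xx}w)(r)\,dr+K(T,t)^\top\Pi^\top\delta g_T .
$$
The process $P$ has absolutely continuous paths. Put $\mathcal N(s)^2=\mathbb E[|P(T)|^2+\int_s^T|\dot P|^2dt]$. In $\delta g-F_{xx}w$ and $\delta g_T$, the terms containing $w$ are bounded by $C(|w(T)|+\int_s^T|w|)$. Thus (4.8) and (4.9) imply
$$
\int_I\mathcal N(s)^2ds\le C(\|x\|^2+\varepsilon^{2+2H})=o(\varepsilon^{2+H}).\tag{4.11}
$$
By (4.7), $|p_1(s+\varepsilon\tau)|\le C\Xi\varepsilon^{1+H}(1+\tau)^{-3/2}$. Consequently,
$$
\mathbf E\int_s^T|e\cdot p_2|\,dt\le D+\mathbf E\int_s^T|p_1|\,dt\le C\varepsilon^{2+H}.\tag{4.12}
$$

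For $t\in[s,s+\varepsilon]$ and $\lambda,v$ as in (4.1), integration by parts gives
$$
\kappa\,e(t)\cdot P(t)=v(T)\cdot P(T)-\int_t^Tv\cdot\dot P\,dr-\int_t^T\lambda\,e\cdot P\,dr .
$$
Multiply by the sign of $e(t)\cdot p_2(t)$ and take expectations. By adaptedness, $P$ may be replaced by $p_2$ on the left and in the last integral. Taking the infimum over $\lambda$ gives
$$
\kappa\,\mathbb E|e(t)\cdot p_2(t)|\le\mu_\kappa(t)\,\mathcal N(s)+\mathbb E\int_s^T|e\cdot p_2|\,dr .
$$
Choose $\kappa=\Lambda\varepsilon$ with $\Lambda\geq1$ fixed, and integrate over $t\in[s,s+\varepsilon]$ and $s\in I$. The first term on the right contributes at most $\varepsilon\|\mu_\kappa\|_{L^2}\|\mathcal N\|_{L^2}$. By Lemma 4.1, (4.11) and (4.12),
$$
\mathbf E\int_s^{s+\varepsilon}|e\cdot p_2|\,dt\le\Lambda^{1/2}\,o\big(\varepsilon^{(5+H)/2}\big)+C\Lambda^{-1}\varepsilon^{2+H}.
$$
Since $H\le1$, we have $(5+H)/2\ge2+H$. Divide by $\varepsilon^{2+H}$, let $\varepsilon\to0$, and then let $\Lambda\to\infty$. Together with the bound on $D$ in (4.9), this gives
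$$
\mathbf E\int_s^{s+\varepsilon}|e\cdot p_1|\,dt=o(\varepsilon^{2+H}).\tag{4.13}
$$

*Step 4: The contradiction.* For $0\le\tau\le1$,
$$
\varepsilon^{-1-H}(e\cdot p_1)(s+\varepsilon\tau)=\mathbb E_{s+\varepsilon\tau}\int_\tau^{(T-s)/\varepsilon}M_\varepsilon(\tau,a)\,\varepsilon^{-H}w(s+\varepsilon a)\,da,
$$
where
$$
M_\varepsilon(\tau,a)=e(s+\varepsilon\tau)^\top K(s+\varepsilon a,s+\varepsilon\tau)^\top F_{xx}(s+\varepsilon a)
$$
is uniformly bounded.

Fix $\tau$ and $a$. Translations are continuous in $L^2$, and the two states agree at time $s-\varepsilon$. Hence both states at time $s+\varepsilon a$ converge to $(\bar X(s),\bar Y(s))$ in $L^2(I\times\Omega)$, and $e(s+\varepsilon\tau)\to e(s)$ in the same space. It follows that
$$
M_\varepsilon(\tau,a)\to e(s)^\top B(s,s)^\top f_{xx}(s,\bar X(s),\bar Y(s))\quad\text{in }L^2(I\times\Omega).
$$
The variable $\nu(s)\Phi(\tau)$ is known at time $s$. Thus (4.7), the bound $\mathbb E\Xi^2\le C$ and dominated convergence in $(\tau,a)$ give
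$$
\mathbf E\int_0^1\big|\varepsilon^{-1-H}(e\cdot p_1)(s+\varepsilon\tau)-\nu(s)\Phi(\tau)\big|\,d\tau\to0 .
$$
By (4.13), the left side of (4.6) then tends to zero. This contradicts $a_1>0$. Therefore $\mathcal E(\bar u)=\{0\}$ almost everywhere, for every solution of Problem (R).

*Step 5: Conclusion.* If $u_1,u_2$ solve Problem (R), so does their midpoint, and $\bar\ell$ is affine between $u_1(t)$ and $u_2(t)$ almost everywhere. The midpoint has no nonzero flat direction, so $u_1=u_2$. This proves assertion 1.

By Lemma 2.1, $\bar u\in\mathcal U_{ad}$ and $J(\bar u)=\bar J(\bar u)$. Since $J\ge\bar J$ on $\mathcal U_{ad}$, it is the unique solution of Problem (C). The functions $\ell(v)+p\cdot v$ and $\bar\ell(v)+p\cdot v$ have the same minimum, so Lemma 3.1 gives the rest of assertion 2.

A minimizing sequence $u_k$ for (C) also minimizes $\bar J$. By coercivity and uniqueness, it converges weakly to $\bar u$. Both parts of the cost are weakly lower semicontinuous, so the integral of $\bar\ell(u_k)$ converges to that of $\bar\ell(\bar u)$. Lower semicontinuity on a measurable set and on its complement gives the same convergence on every measurable set. Thus $\bar\ell(u_k)\to\bar\ell(\bar u)$ weakly in $L^1$.

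Proposition 2.2 now gives strong $L^1$ convergence of $(u_k,\bar\ell(u_k))$. Since $\bar\ell$ also satisfies (2.1), the functions $|u_k|^2$ are uniformly integrable. Assertion 3 follows. ∎

### 4.4. Proof of Theorem 3.3

In both problems (H1)–(H3) hold with $f=h=x^2$, taking $\Pi=1$ and $\Pi=0$ respectively.

*Proof of assertion 1.* The kernel $B(t,s)=(1-s)(3-s)-2(2-s)(t-s)$ satisfies $B(s,s)>0$ for $s<1$, and
$$
\int_s^1B(t,s)\,dt=(1-s)^2=-B(1,s).
$$
Write $X=x+W$. Since $u$ is adapted, the cross term in $J$ is
$$
2\,\mathbb E\int_0^1u(s)W(s)\Big[\int_s^1B(t,s)\,dt+B(1,s)\Big]ds=0.
$$
Therefore
$$
J(u)=\tfrac32+\mathbb E\Big[\int_0^1x^2dt+x(1)^2\Big].
$$
Rapidly alternating deterministic controls show that the infimum is $\frac32$. Attaining it requires $x\equiv0$. Differentiation then gives $B(t,t)u(t)=2\int_0^t(2-s)u(s)\,ds$, which is incompatible with $|u|=1$ near $t=0$.

*Proof of assertion 2.* Problem (R) has control region $[-1,1]$. Given such a control and a grid of mesh $\Delta$, choose a $\pm1$-valued adapted control whose integral on each cell after the first equals the given control's integral on the preceding cell. The two states differ by $O(\Delta)$ uniformly. Hence Problems (C) and (R) have the same infimum. It suffices to show that any solution $(\bar X,\bar u)$ of (R) has $|\bar u|<1$ on a set of positive measure.

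*Step 1: Stopping times.* Assume $T\le1$, and extend $W$ to $[0,\infty)$. Since $\alpha>\frac12$, the Gaussian field
$$
\Theta(r,t)=\alpha\int_0^{r\wedge t}(t-a)^{\alpha-1}dW(a),\qquad r,t\in[0,1],
$$
is Hölder continuous in $L^2$. By Kolmogorov's criterion, it has a continuous version for which $\Upsilon=\sup_{r>0,\,t}r^{-\eta}|\Theta(r,t)|$ has all moments, for some $\eta>0$. The noise $N(t)=\int_0^t(t-a)^\alpha dW(a)$ is $C^1$, with $\dot N(t)=\Theta(t,t)$.

Put $\Gamma(r)=\max_t|\Theta(r,t)|$, so that $|\dot N|\le\Gamma$. For a stopping time $\rho\le T$, the difference $\Theta(\rho+r,t)-\Theta(\rho,t)$ is the same field for the shifted Brownian motion, evaluated at $(r,(t-\rho)_+)$. Thus
$$
\Gamma(\rho+r)\le\Gamma(\rho)+\Upsilon_\rho r^\eta,\tag{4.14}
$$
where $\Upsilon_\rho$ has the law of $\Upsilon$ and is independent of $\mathcal F_\rho$. Define
$$
b_k=\frac14+\frac1{4(k+1)},\qquad\rho_k=T\wedge\inf\{r:\Gamma(r)\ge b_k\}.
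$$
We prove that, for small $T$,
$$
|\bar X|\le2^{1-k}T\quad\text{on }[0,\rho_k],\qquad k\ge0.\tag{4.15}
$$
For $k=0$ this holds because every state has speed at most $\frac32$ before $\rho_0$.

*Step 2: A competitor.* Assume (4.15) for $k$. Put
$$
\varepsilon=2^{-k}T,\qquad\rho=\rho_{k+1},\qquad\beta=(|\bar X(\rho)|-\varepsilon)_+.
$$
On $[0,\rho]$, let $X^*$ be the truncation of $\bar X$ to $[-\varepsilon,\varepsilon]$. Its control $u^*$ equals $\bar u$ or $-\dot N$, so it lies in $[-1,1]$.

If $\beta=0$, continue with $\bar u$. If $\bar X(\rho)>\varepsilon$, use $\bar u$ for time $\varepsilon/3$, then use $+1$ until $X^*$ meets $\bar X$, and then use $\bar u$ again. Treat $\bar X(\rho)<-\varepsilon$ symmetrically. In all cases $|X^*-\bar X|\le\beta$ after $\rho$.

Let $O=\{\Upsilon_\rho(4\varepsilon)^\eta<b_k-b_{k+1}\}$. On $O$, (4.14) gives $\rho_k\ge T\wedge(\rho+4\varepsilon)$. Consider this event when $\bar X(\rho)>\varepsilon$. During the first phase, $X^*\ge\varepsilon/2$ and $\bar X-X^*=\beta$. Afterwards $X^*$ rises at speed at least $\frac12$, while $\bar X\le2\varepsilon$. The paths therefore meet by time $\rho+10\varepsilon/3$, unless $T$ comes first, and $0\le X^*\le\bar X$ until then. Hence, for either sign,
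$$
\int_\rho^T\big(\bar X^2-(X^*)^2\big)dt\ge\beta\varepsilon\min\{\varepsilon/3,\,T-\rho\}\ge\tfrac13\varepsilon^2\beta(T-\rho)\quad\text{on }O .
$$

Off $O$, both states are bounded by $2+\Upsilon_\rho$, so the integral is at least $-2(2+\Upsilon_\rho)\beta(T-\rho)$. Markov's inequality with exponent $3/\eta$ gives
$$
\pi_k:=\mathbb E[(2+\Upsilon_\rho)1_{O^c}]\le C(k+2)^{6/\eta}\varepsilon^3,
$$
where $C$ depends only on $H$. By independence and optimality,
$$
0\ge\bar J(\bar u)-\bar J(u^*)\ge\mathbb E\int_0^\rho(\bar X^2-\varepsilon^2)_+\,dt+\big(\tfrac13\varepsilon^2-3\pi_k\big)\,\mathbb E[\beta(T-\rho)].
$$
Choose $T_H\le1$ so that $9C(k+2)^{6/\eta}2^{-k}T_H\le1$ for every $k$. For $T\le T_H$ the last term is nonnegative. Thus $|\bar X|\le\varepsilon$ on $[0,\rho]$, which completes the induction.

*Step 3: Conclusion.* Letting $k\to\infty$ in (4.15) shows that $\bar X=0$ up to the strictly positive time $T\wedge\inf\{r:\Gamma(r)\ge\frac14\}$. On that interval, $|\bar u|=|\dot N|\le\frac14$ almost everywhere. ∎

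## 5. Concluding remark

Within the class (H1)–(H3), noise guarantees existence for every closed control region exactly when $0<H\le1$ and $H\ne\frac12$. The two exceptions have different causes. For $H>1$ the noise is differentiable, and a convexified control can follow it exactly. For $H=\frac12$, the recent noise affects the future to leading order only through its total increment, and a memory kernel can offset that finite-dimensional effect.

The proof uses linear dynamics with deterministic coefficients and convexity in the state. It does not cover nonlinear equations, controlled diffusion, or generators and costs depending on $Z$, all of which are allowed in the necessary conditions of [16].

## References

1. G. Bolli and F. de Feo, *Optimal control of stochastic Volterra integral equations with completely monotone kernels and stochastic differential equations on Hilbert spaces with unbounded control and diffusion operators*, arXiv:2602.17578.
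2. A. Cárdenas, S. Pulido and R. Serrano, *Existence of optimal controls for stochastic Volterra equations*, arXiv:2207.05169.
3. R. Catellier and M. Gubinelli, *Averaging along irregular curves and regularisation of ODEs*, Stochastic Process. Appl., 126 (2016).
4. M. H. A. Davis, *On the existence of optimal policies in stochastic control*, SIAM J. Control, 11 (1973).
5. N. El Karoui, D. Huu Nguyen and M. Jeanblanc-Picqué, *Compactification methods in the control of degenerate diffusions: existence of an optimal control*, Stochastics, 20 (1987).
6. W. H. Fleming and R. W. Rishel, *Deterministic and Stochastic Optimal Control*, Springer, 1975.
7. R. M. Gray, *Entropy and Information Theory*, 2nd ed., Springer, 2011.
8. Y. Hamaguchi, *Global maximum principle for optimal control of stochastic Volterra equations with singular kernels: An infinite dimensional approach*, arXiv:2503.07514.
9. A. S. Kechris, *Classical Descriptive Set Theory*, Springer, 1995.
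10. S. Peng and Z. Wu, *Fully coupled forward-backward stochastic differential equations and applications to optimal control*, SIAM J. Control Optim., 37 (1999).
11. R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, 1998.
12. Y. Shi, T. Wang and J. Yong, *Optimal control problems of forward-backward stochastic Volterra integral equations*, arXiv:1404.7577.
13. T. Tao, *The logarithmically averaged Chowla and Elliott conjectures for two-point correlations*, Forum Math. Pi, 4 (2016).
14. A. Visintin, *Strong convergence results related to strict convexity*, Comm. Partial Differential Equations, 9 (1984).
15. T. Wang and J. Yong, *Spike variations for stochastic Volterra integral equations*, arXiv:2205.13486.
16. T. Wang and H. Zhang, *Optimal control problems of forward-backward stochastic Volterra integral equations with closed control regions*, arXiv:1602.05661.
17. J. Yong, *Well-posedness and regularity of backward stochastic Volterra integral equations*, Probab. Theory Related Fields, 142 (2008).
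18. *Optimal control and mean field games in weak formulation for stochastic Volterra equations*, preprint, arXiv:2612.22430.
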